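# A short stability proof for online data-driven control of unknown switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotulo, De Persis and Tesi showed that an unknown switched linear system with finitely many controllable modes can be exponentially stabilized by solving a semidefinite program on a sliding window of noise-free data. Their theorem requires a long enough window, a small auxiliary input that keeps the control signal persistently exciting, and a long enough dwell time. We give a short, self-contained proof under the same assumptions. The program depends on the data only through the span of the recorded transitions, and its value cannot increase when that span grows. Every window spans all the transitions of at least one mode, so windows that mix two modes need no separate analysis. Convexity takes the place of the results on linear quadratic regulation used in the original proof.

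## 1 Introduction

Direct data-driven methods compute a controller from measurements without first fitting a model. For linear systems, many of them rest on the lemma of Willems *et al.* [11], by which one sufficiently exciting experiment describes a controllable system completely. De Persis and Tesi [3,4] used this lemma to express the linear quadratic regulator (LQR) through a semidefinite program (SDP) built from data.

A single experiment no longer suffices when the plant switches among unknown modes. Rotulo, De Persis and Tesi [8] therefore solve the SDP at every step on the latest $T$ samples, and add a small signal to maintain excitation. Their main result [8, Thm. 2] is exponential stability under slow switching.

The difficult instants are those just after a switch, when the window need not be consistent with any single linear system. In [8], such data are written as the response of one mode plus a mismatch term. A candidate solution is built from a right inverse, and its error in the Lyapunov inequality is cancelled by solving an auxiliary feasibility problem. This is done separately for the early and late parts of the transient. Unmixed windows form a third case, which relies on [4, Thm. 1] and hence on uniqueness of the LQR gain.

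Among later works, the extension to noisy data by Liu *et al.* [6] invokes the feasibility lemmas of [8] and again separates mixed from unmixed windows. Eising *et al.* [5] study a different controller, with a mode-detection phase. We know of no simpler proof of [8, Thm. 2] than the original. The viewpoint closest to ours is that of Zeng, Bako and Ozay [12]. They stack inputs, states and successor states into one matrix, and show that the SDP returns the zero gain when noise gives this matrix full row rank.

*Our contribution*

We prove both theorems of [8] under that paper's standing assumptions of controllability, persistent excitation and window length. The proof treats the SDP as a function of a subspace, which brings two simplifications.

(i) *One inclusion covers all windows.* The span of a window always contains the graph of some mode, and enlarging a subspace only relaxes the program. Feasibility and the uniform gain bound follow at once. The mismatch term, the right inverse, the auxiliary problems and the three cases disappear.

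(ii) *No LQR theory is needed.* A midpoint argument shows that the subspace determines the gain. The constraints of the program then supply a norm in which this gain contracts the state, and the triangle inequality handles the auxiliary input.

We keep from [8] the counting argument behind the window length, the trace estimate for the gain, and the classical dwell-time scheme [1,7]. Beyond elementary linear algebra and compactness, we use without proof only that a controllable pair has a stabilizing gain.

Section 2 introduces the subspace program and the problem, and Section 3 describes the controller. Section 4 proves the two theorems. Section 5 works through a scalar example, and Section 6 concludes. All lemmas are proved in the Appendix.

## 2 Preliminaries and problem statement

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\operatorname{col}$ for vertical stacking, and $\operatorname{im}$ for the column space. The symbol $\succeq$ denotes the semidefinite order. Time intervals $[q,r]$ consist of integers, and $u_{[q,r]}$ is the sequence $u(q),\dots,u(r)$.

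**Definition 1.** A sequence $u_{[q,r]}$ in $\mathbb R^m$ is *persistently exciting of order $n+1$* if the vectors
$$h(t):=\operatorname{col}(u(t),\dots,u(t+n)),\qquad t\in[q,r-n],$$
span $\mathbb R^{m(n+1)}$.

No other order is used, so we simply say *exciting*. A sequence that contains an exciting segment is itself exciting.

### 2.2 Data-driven control of linear systems

Let $x(t+1)=Ax(t)+Bu(t)$, with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The *transition* at time $t$ is the vector $\operatorname{col}(u(t),x(t),x(t+1))$. It lies in the *graph*
$$\mathcal G(A,B):=\{\operatorname{col}(u,x,Ax+Bu): u\in\mathbb R^m,\ x\in\mathbb R^n\}.$$
The first lemma is the input-state case of [11, Cor. 2].

**Lemma 1.** *If $(A,B)$ is controllable and $u_{[q,r]}$ is exciting, then the transitions at times $t\in[q,r]$ span $\mathcal G(A,B)$.*

With any subspace $\mathcal D\subseteq\mathbb R^{m+2n}$ we associate the following program. Its variables are $Y\in\mathbb R^{m\times n}$, $Z\in\mathbb R^{n\times n}$ and symmetric matrices $P$ and $L$:
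$$
\begin{gathered}
\text{minimize}\quad \operatorname{Tr}P+\operatorname{Tr}L\qquad\text{subject to}\quad \operatorname{im}\operatorname{col}(Y,P,Z)\subseteq\mathcal D,\\[2pt]
\begin{bmatrix}P-I&Z\\ Z^\top&P\end{bmatrix}\succeq0,\qquad S:=\begin{bmatrix}L&Y\\ Y^\top&P\end{bmatrix}\succeq0 .
\end{gathered}\tag{1}
$$
Let $J(\mathcal D)$ be the infimum, with $J(\mathcal D)=\infty$ if the program is infeasible. Every feasible point has $P\succeq I$, and we call $K:=YP^{-1}$ its *gain*. By Schur complements, the two matrix inequalities in (1) are equivalent to
$$P\succeq I,\qquad ZP^{-1}Z^\top\preceq P-I,\qquad KPK^\top\preceq L.\tag{2}$$

**Lemma 2.**

(a) *If $\mathcal D\subseteq\mathcal D'$, then $J(\mathcal D')\le J(\mathcal D)$.*

(b) *If $(A,B)$ is controllable, then $J(\mathcal G(A,B))<\infty$.*

(c) *If $J(\mathcal D)<\infty$, then (1) has a minimizer, and all its minimizers have the same gain.*

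### 2.3 Problem formulation

The plant is
$$x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),\tag{3}$$
where $\sigma$ takes values in a finite set $\mathcal I$. The controller measures $x$ exactly, but knows neither the matrices nor $\sigma$.

**Assumption 1.** Every mode $(A_i,B_i)$, $i\in\mathcal I$, is controllable.

Put $k_0:=0$, and let $k_1<k_2<\cdots$ be the positive times $k$ at which $\sigma(k)\ne\sigma(k-1)$. If there is no switch after $k_s$, put $k_{s+1}:=\infty$. The *dwell time* is $\tau:=\min_{s\ge0}(k_{s+1}-k_s)$.

**Problem 1.** For the controller of [8] and slow enough switching, find $\mu\ge1$ and $\lambda\in(0,1)$ such that the closed-loop trajectories satisfy
$$\|x(k)\|\le\mu\lambda^k\|x(0)\|\qquad\text{for all }k\ge0.\tag{4}$$

## 3 Online data-driven control

The controller of [8] starts from an offline experiment on $[-T,-1]$, performed in mode $\sigma(0)$ and ending at $x(0)$. Accordingly, we set $\sigma(t):=\sigma(0)$ for $t<0$. For $k\ge0$ the controller applies
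$$u(k)=K(k)x(k)+\varepsilon(k)\|x(k)\|,\qquad \|\varepsilon(k)\|\le\delta,\tag{5}$$
where $\delta>0$. If the state reaches the origin, it stays there whatever the gain, and no further gain has to be computed. All assumptions and statements about the data or the gain at time $k$ therefore concern only times with $x(k)\ne0$.

The auxiliary input $\varepsilon$ serves to enforce the following condition, in which $N:=(m+1)n+m$.

**Assumption 2.** The offline input $u_{[-T,-1]}$ is exciting, and so is $u_{[k-N,k-1]}$ for every $k\ge1$.

In [8] this condition is built into the choice of $\varepsilon$ in Section 3 and is used in Lemmas 4 and 5, although the theorem statements do not repeat it. Section 5.2 shows that it cannot be omitted. The next lemma, a version of [8, Lem. 3], is needed only to show that it can be met.

**Lemma 3.** *Suppose that $u_{[k-N,k-1]}$ is exciting and $x(k)\ne0$, and let $K(k)$ be any matrix. Then (5) makes $u_{[k-N+1,k]}$ exciting for every $\varepsilon(k)$ outside some affine hyperplane of $\mathbb R^m$. In particular, almost every $\varepsilon(k)$ with $\|\varepsilon(k)\|\le\delta$ does so.*

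The gain is computed from the matrices
$$
\begin{aligned}
U_{k-1}&:=[\,u(k-T)\ \cdots\ u(k-1)\,],\\
X_{k-1}&:=[\,x(k-T)\ \cdots\ x(k-1)\,],\\
X_k&:=[\,x(k-T+1)\ \cdots\ x(k)\,].
\end{aligned}
$$
At time $k$ the controller minimizes $\gamma$ over $(\gamma,Q,P,L)$ subject to
$$
\begin{gathered}
X_kQP^{-1}Q^\top X_k^\top\preceq P-I,\qquad P\succeq I,\qquad X_{k-1}Q=P,\\
U_{k-1}QP^{-1}Q^\top U_{k-1}^\top\preceq L,\qquad \operatorname{Tr}P+\operatorname{Tr}L\le\gamma .
\end{gathered}\tag{6}
$$
From any optimal solution it sets
$$K(k):=U_{k-1}QP^{-1}.\tag{7}$$

Now let
$$\mathcal D_k:=\operatorname{im}\operatorname{col}(U_{k-1},X_{k-1},X_k)$$
be the span of the last $T$ transitions. The variable $Q$ enters (6) and (7) only through $Y=U_{k-1}Q$, $P=X_{k-1}Q$ and $Z=X_kQ$. A triple $(Y,P,Z)$ has this form exactly when the columns of $\operatorname{col}(Y,P,Z)$ lie in $\mathcal D_k$. In view of (2), *problem (6) is therefore problem (1) with $\mathcal D=\mathcal D_k$, and (7) is the gain of a minimizer*. This identification holds however the data were generated.

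## 4 Stability analysis

We first bound the gains and then estimate the state. The window length is that of [8].

**Assumption 3.** $T\ge2N-1$.

Write $\mathcal G_i:=\mathcal G(A_i,B_i)$, and define
$$\Gamma:=\max_{i\in\mathcal I}J(\mathcal G_i),\qquad a:=\max_{i\in\mathcal I}\|A_i\|,\qquad b:=\max_{i\in\mathcal I}\|B_i\|.$$
Under Assumption 1 we have $b>0$ and, by (2) and Lemma 2(b), $n\le\Gamma<\infty$. The next lemma contains all that we need to know about the data.

**Lemma 4.** *Let Assumptions 1–3 hold and let $\tau>T$. For every $k\ge0$ there is a mode $i$ with $\mathcal G_i\subseteq\mathcal D_k$. If $\sigma$ equals $i$ throughout $[k-T,k-1]$, then $\mathcal D_k=\mathcal G_i$.*

The uniform bound of [8, Thm. 1] is now immediate.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\tau>T$. For every $k\ge0$ with $x(k)\neq0$, problem (6) has an optimal solution, and*
$$\|K(k)\|\le\kappa:=\sqrt{\Gamma-n}.$$

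**Proof.** Lemmas 4 and 2(a) give $J(\mathcal D_k)\le J(\mathcal G_i)\le\Gamma$ for some $i$. By Lemma 2(c) a minimizer exists. By (2), it satisfies
$$\|K(k)\|^2\le\operatorname{Tr}\big(K(k)PK(k)^\top\big)\le\operatorname{Tr}L\le\Gamma-\operatorname{Tr}P\le\Gamma-n.\qquad\blacksquare$$

At time $k$ this argument uses only inputs applied before $k$. So if the last $N$ offline inputs are exciting, Theorem 1 and Lemma 3 alternately provide $K(k)$ and $\varepsilon(k)$, and Assumption 2 holds along the resulting trajectory.

We turn to the main result, [8, Thm. 2]. Set
$$\bar\delta:=\frac1{4b\,\Gamma^{3/2}},\qquad \alpha:=1-\frac1{4\Gamma},\qquad C:=\max\{1,\ a+b(\kappa+\bar\delta)\},\qquad \mu:=\sqrt\Gamma\,\Big(\frac C\alpha\Big)^T.$$
These constants depend only on the modes and on $T$.

**Theorem 2.** *Consider the plant (3) with the controller (5)–(7), under Assumptions 1–3. Fix any $\lambda\in(\alpha,1)$ and let $\bar\tau:=\ln\mu/\ln(\lambda/\alpha)$. If $\delta\le\bar\delta$ and $\tau>\bar\tau$, then the closed loop is well defined and satisfies the exponential bound (4).*

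**Proof.** Since $\mu\ge\alpha^{-T}>(\lambda/\alpha)^T$, we have $\tau>\bar\tau>T$. Theorem 1 therefore applies, and (3) and (5) give
$$\|x(k+1)\|\le C\|x(k)\|\qquad\text{for all }k\ge0.\tag{8}$$

Fix $s$ and let $i:=\sigma(k_s)$. Take one minimizer $(Y,P,Z,L)$ of (1) for $\mathcal D=\mathcal G_i$, let $K$ be its gain, and put $F:=A_i+B_iK$. The subspace constraint reads $Z=A_iP+B_iY=FP$. Moreover $I\preceq P\preceq\Gamma I$, because $\operatorname{Tr}P\le\Gamma$. Hence (2) yields
$$FPF^\top\preceq P-I\preceq\Big(1-\frac1\Gamma\Big)P,$$
so that $\|P^{-1/2}FP^{1/2}\|\le\sqrt{1-1/\Gamma}\le1-1/(2\Gamma)$. The norm $|x|:=\|P^{-1/2}x\|$ thus satisfies
$$|x|\le\|x\|\le\sqrt\Gamma\,|x|,\qquad |Fx|\le\Big(1-\frac1{2\Gamma}\Big)|x|.\tag{9}$$

For $k_s+T\le k<k_{s+1}$, Lemma 4 gives $\mathcal D_k=\mathcal G_i$, so $K(k)=K$ by Lemma 2(c). By (9) and the triangle inequality,
$$|x(k+1)|\le|Fx(k)|+b\delta\|x(k)\|\le\Big(1-\frac1{2\Gamma}+b\delta\sqrt\Gamma\Big)|x(k)|\le\alpha|x(k)|.\tag{10}$$
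Both (8) and (10) hold trivially when $x(k)=0$.

Apply (8) to the first $T$ steps after $k_s$ and (10) to the remaining ones. Passing between the two norms costs a factor $\sqrt\Gamma$, and $C/\alpha\geq1$, so
$$\|x(k)\|\le\mu\,\alpha^{k-k_s}\|x(k_s)\|\qquad\text{for }k_s\le k\le k_{s+1}.$$
Multiplying these estimates over successive intervals gives $\|x(k)\|\le\mu^{s+1}\alpha^k\|x(0)\|$ for the same $k$. Finally $k\ge k_s\ge s\bar\tau$, so
$$\mu^s=(\lambda/\alpha)^{s\bar\tau}\le(\lambda/\alpha)^k,$$
and (4) follows. $\blacksquare$

**Remark 1.** Deriving a contraction such as (9) from a trace bound is the "strong stability" argument of Cohen *et al.* [2]. The statement of [8, Thm. 2] asserts that thresholds $\bar\delta$ and $\bar\tau$ exist. Our explicit values differ from those in its proof, and we do not claim that they are sharper.

**Remark 2.** The corrected candidate in the proof of [8, Lem. 5] ends up giving zero weight to the samples of one of the two modes. The inclusion in Lemma 4 is thus implicit there. Once the program is written in terms of $\mathcal D_k$, no candidate has to be constructed or checked.

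## 5 Case studies

The following calculations are not part of the proof. Take $n=m=1$ and $T=5$, with modes $(A_1,B_1)=(1,1)$ and $(A_2,B_2)=(1,-1)$. Let the plant switch once, from mode 1 to mode 2, at a time $k_1>T$.

For $\mathcal D=\mathcal G_1$, the feasible gains in (1) are those with $-2<K<0$, and the least cost at gain $K$ is $(1+K^2)/(1-(1+K)^2)$. This is minimal at $K=-g$, where $g:=(\sqrt5-1)/2$. By symmetry, the optimal gain for $\mathcal G_2$ is $g$.

### 5.1 A switch with excitation

Suppose that Assumption 2 holds and that no input sample vanishes. The planes $\mathcal G_1$ and $\mathcal G_2$ meet only where $u=0$. The span of a mixed window contains one plane and a transition outside it, so $\mathcal D_k=\mathbb R^3$. The minimizer is then $P=1$, $Y=Z=L=0$, as in [12].

The gain is therefore $-g$ up to time $k_1$, zero for the next $T-1$ steps, and $g$ afterwards. Mixed data make the program too optimistic, but they keep it feasible and keep the gain bounded.

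### 5.2 A switch without excitation

Now let the offline input be exciting and $x(0)\ne0$, but take $\varepsilon\equiv0$. Then $K(0)=-g$. Let $\ell$ be the line spanned by $\operatorname{col}(-g,1,1-g)$.

By induction, $\ell\subseteq\mathcal D_k\subseteq\mathcal G_1$ for $1\le k\le k_1$, so the minimizer for $\mathcal G_1$ remains optimal and $K(k)=-g$. For the next $T-1$ steps, $\mathcal D_k$ still contains $\ell$ and every recorded transition has $u=-gx$. The gain therefore stays at $-g$.

At time $k_1+T$, the space $\mathcal D_k$ is the line spanned by $\operatorname{col}(-g,1,1+g)$. Condition (2) then demands $(1+g)^2P\le P-1$ with $P\geq1$, which is impossible. Without Assumption 2, the controller can thus become undefined at a nonzero state, however large the dwell time.

## 6 Conclusions

For controllable modes, noise-free exciting data and a window of length at least $2N-1$, the theorem of [8] rests on two properties of the data-based SDP. Its value is monotone in the span of the data, which bounds the gain after a switch. Its optimal gain is determined by that span, which gives a fixed contraction once the window lies within one mode. With a small auxiliary input and a long dwell time, these yield exponential stability.

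Exact data are essential to this argument. Noise generally destroys the equality $\mathcal D_k=\mathcal G_i$, and calls for a modified scheme such as that of [6].

## A Appendix

*Proof of Lemma 1.* We use the Cayley–Hamilton argument, as in [10]. It suffices to show that the vectors $\operatorname{col}(u(t),x(t))$, $t\in[q,r]$, span $\mathbb R^{m+n}$. Suppose that $\eta^\top u(t)+\xi^\top x(t)=0$ on $[q,r]$.

Let $\sum_{j=0}^np_jz^j$, with $p_n=1$, be the characteristic polynomial of $A$. For $t\in[q,r-n]$, multiply the relation at time $t+j$ by $p_j$, substitute
$$x(t+j)=A^jx(t)+\sum_{l=0}^{j-1}A^{j-1-l}Bu(t+l),$$
and sum over $j$. The terms in $x(t)$ cancel, leaving
$$\sum_{l=0}^nw_l^\top u(t+l)=0,\qquad w_l^\top:=p_l\eta^\top+\sum_{j=l+1}^np_j\,\xi^\top A^{j-1-l}B .$$
Since the input is exciting, every $w_l$ is zero. Taking $l=n,n-1,\dots,0$ in turn gives $\eta=0$, $\xi^\top B=0$, …, $\xi^\top A^{n-1}B=0$. Controllability then gives $\xi=0$. $\blacksquare$

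*Proof of Lemma 2.* (a) A point feasible for $\mathcal D$ is feasible for $\mathcal D'$, at the same cost.

(b) Choose $K$ such that $F:=A+BK$ has spectral radius less than one. Then $P:=\sum_{t\ge0}F^t(F^\top)^t$ satisfies $FPF^\top=P-I$. By (2), it forms a feasible point with $Y=KP$, $Z=FP$ and $L=KPK^\top$.

(c) The feasible set is closed and convex. Where the cost is at most $c$, both block matrices in (1) are positive semidefinite with trace at most $2c$. Sublevel sets are therefore compact, and a minimizer exists. Every minimizer has $L=KPK^\top$, since otherwise replacing $L$ by $KPK^\top$ would lower the cost.

Take two minimizers. Their midpoint is also a minimizer. Let $\bar K$ be its gain, and put $E:=[\,I\ \ {-\bar K}\,]$. At every feasible point,
$$ESE^\top=(L-KPK^\top)+(K-\bar K)P(K-\bar K)^\top,$$
and both terms on the right are positive semidefinite. The left side is linear in $S$ and vanishes at the midpoint, so it vanishes at both minimizers. Since $P\succeq I$, both have gain $\bar K$. $\blacksquare$

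*Proof of Lemma 3.* We use a left-kernel argument in the manner of [9]. Shift time so that $k=N$, and put $d:=N-n=m(n+1)$. By hypothesis, $h(0),\dots,h(d-1)$ is a basis of $\mathbb R^d$. Choose a nonzero $w=\operatorname{col}(w_0,\dots,w_n)$ orthogonal to $h(1),\dots,h(d-1)$. The new input segment is exciting exactly when $w^\top h(d)\ne0$.

Suppose that $w^\top h(d)=0$ for every value of $u(N)$. Then $w_n=0$, and the nonzero vector $v:=\operatorname{col}(0,w_0,\dots,w_{n-1})$ satisfies $v^\top h(t)=w^\top h(t+1)=0$ for all $t\in[0,d-1]$. This is impossible, because these $h(t)$ form a basis.

So $w^\top h(d)$ is an affine function of $u(N)$ that is not identically zero. As $x(N)\ne0$, the same is true of it as a function of $\varepsilon(N)$. Its zeros therefore lie in an affine hyperplane. $\blacksquare$

*Proof of Lemma 4.* Since $\tau>T$, the mode changes at most once within $[k-T,k-1]$. Since $T\ge2N-1$, a longest subinterval $[q,r-1]$ on which $\sigma$ is constant has at least $N$ elements. Let $i$ be the mode on it.

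Here $r$ is $k$ or a switching time. Hence either $1\le r\le k$, or $k=0$ and the subinterval is $[-T,-1]$. In both cases $u_{[q,r-1]}$ is exciting by Assumption 2. By Lemma 1 its transitions span $\mathcal G_i$, so $\mathcal G_i\subseteq\mathcal D_k$. If $\sigma$ is constant on the whole window, these are all the recorded transitions, and $\mathcal D_k=\mathcal G_i$. $\blacksquare$
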